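# An Instance-Optimal Generalization Bound for Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the error rate of a decision tree by means of a matching between its training mistakes and its correctly classified examples. The penalty is at most a constant times the root fragment penalty of Mansour and McAllester, and it can be polynomially smaller. When code lengths and $\ln(1/\delta)$ are at least logarithmic in the sample size, it is optimal up to a constant factor for each individual tree and table of leaf counts with training error at most one half. When the leading term dominates, this factor can be made arbitrarily close to $\sqrt2$.

## 1 Introduction

A tree fitted to a sample usually makes fewer mistakes on that sample than it will make later. The learner can see the shape of the tree, its leaf labels, the number of bits spent on each predicate, and the numbers of right and wrong answers at each leaf. We ask how much over-fitting is consistent with this information.

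Mansour and McAllester [MM00] showed that the size of the tree does not give the whole answer. Cut a tree $T$ along the leaves $L(R)$ of a root fragment $R$, that is, of a pruning of $T$. For $u\in L(R)$ let $n_u$ be the number of examples reaching $u$. Let $|T_u|$ and $|A_u|$ be the code lengths of the subtree at $u$ and of the path to $u$. Their main theorem states that, with probability $1-\delta$ over a sample of size $m$, the following holds for all $R$ and all trees whose nodes are all reached.

$$m(\epsilon(T)-\hat\epsilon(T))\le\sum_{u\in L(R)}\left(\sqrt{\tfrac{\ln 2}{2}n_u|T_u|}+2\sqrt{n_u|A_u|}+2|A_u|+2\sqrt{n_u\ln\tfrac2\delta}+2\ln\tfrac2\delta\right)\tag{1}$$

Other bounds also exploit the way the sample spreads over the tree. Golea et al. [GBLM97] use an effective number of leaves, and Kearns and Mansour [KM98] use local penalties for pruning. The spatially adaptive penalty of Scott and Nowak [SN06] for dyadic trees has the order of (1) with $R=T$.

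A second line of work concerns axis-parallel splits. Leboeuf, LeBlanc and Marchand [LLM22] bound the growth function of each tree shape. Blanchard et al. [BSRM07] and, most recently, Xu, Ghosh and Tan [XGT26] prove oracle inequalities that give fast rates under assumptions on the noise. In these inequalities the complexity of a tree is its number of leaves.

Our starting point is that a predicate can hide errors only by steering examples away from a leaf that would misclassify them and toward one that would not. To measure its opportunity to do so, match training mistakes with correctly classified examples of the same class, using no example twice. Let $x_v$ be the number of pairs whose paths part at node $v$, and let $x_0$ be the number of unmatched mistakes. Let $\beta_v$ be, roughly, the code length of the predicate at $v$, and let $\beta_0$ be roughly $\ln(1/\delta)$. The quantity that governs over-fitting turns out to be

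$$M=\max_{\text{matchings}}\Big(\sqrt{\beta_0x_0}+\sum_v\sqrt{\beta_vx_v}\Big).\tag{2}$$

Up to terms linear in the total code length, we show that $m(\epsilon(T)-\hat\epsilon(T))$ is at most about $\sqrt2M$. Under the conditions of Theorem 7, no valid bound using the same information can be smaller than about $M$.

The upper bound is a chaining argument. Chaining has been combined with PAC-Bayesian and information-theoretic bounds in [AB07, AAV18, Liu25]. The work specific to trees lies in finding the approximations along which to chain, and in showing that they are the right ones for every tree. Section 3 states the bound, section 4 proves it, section 5 proves its optimality, and section 6 shows how to compute it.

## 2 Model and Preliminaries

We use the model of [MM00]. The sample $S$ consists of $m$ independent examples $z_i=\langle x_i,y_i\rangle$ from a distribution $D$ on $\mathcal X\times\{0,1\}$. We call $y_i$ the *class* of the example. We write $\forall^\delta S\ \Phi$ when $\Phi$ has probability at least $1-\delta$.

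A class $\mathcal H$ of predicates comes with a prefix-free code, in which $B$ has length $|B|$. The set $T(\mathcal H)$ consists of the finite binary trees with a predicate $B_v\in\mathcal H$ at each internal node $v$ and a label in $\{0,1\}$ at each leaf. The true and training error rates are $\epsilon(T)$ and $\hat\epsilon(T)$. In (1), $|T_u|=2+\sum(|B_v|+3)$, summed over the internal nodes of $T_u$, and $|A_u|=1+\sum(|B_v|+2)$, summed over the proper ancestors of $u$.

For a leaf $l$, let $e_l$ and $c_l$ count the mistakes and the correct examples reaching $l$, and put $E=\sum_le_l$. An ordered pair of leaves $(l,l')$ is *opposed at* $v$ if their labels differ and $v$ is their lowest common ancestor. A mistake and a correct example have the same class exactly when their leaves are opposed.

Fix an integer $N\ge1$ before the sample is drawn. It trades the leading constant against lower order terms, and $N=1$ suffices for all statements made up to constant factors. Define

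$$d=\lceil\log_2(N+2)\rceil,\qquad\kappa=3+(4d+1)(N+1),$$

$$\beta_v=(|B_v|+\kappa)\ln2,\qquad\beta_0=\ln(1/\delta)+\kappa\ln2,\qquad\beta=\beta_0+\sum_v\beta_v.$$

For $N=1$ we have $\kappa=21$. From now on $M$ is given by (2) with these values.

The next lemma is due to Ming, Ramdas, Shen, Wang and Waudby-Smith [MRS+26, Theorem 3.3]. We include their argument in the case we need.

**Lemma 1** *If $W_1,\dots,W_m$ are independent, bounded, nonnegative and of mean one, then*
$$\Pr\Big[\max_{0\le\lambda\le1}\prod_i(1-\lambda+\lambda W_i)\ge1/\delta\Big]\le\delta.$$

**Proof:** Let $V_k$ be the average of all products of $k$ distinct $W_i$, with $V_0=1$. The product in the lemma equals $\sum_k\binom mk\lambda^k(1-\lambda)^{m-k}V_k$, so it is at most $\max_kV_k$. We have
$$V_{k+1}-V_k=\frac1m\sum_i(W_i-1)V_k^{(i)},$$
where $V_k^{(i)}$ is the same average formed without $W_i$. The indicator $I_k$ that $V_0,\dots,V_k$ are all below $1/\delta$ is nonincreasing in $W_i$. Conditioning on the other variables therefore gives $\mathbf E[(W_i-1)V_k^{(i)}I_k]\le0$. So the sequence $V_k$, stopped on first reaching $1/\delta$, has a final value of mean at most one. Markov's inequality completes the proof. $\square$

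This allows a scale to be chosen after seeing the sample, at no cost.

**Lemma 2** *Fix a bounded function $\phi$ of an example. With probability at least $1-\delta$, every $s\ge0$ with $s\sup\phi<1$ satisfies*
$$m\,\mathbf E[s\phi]\le\sum_i\ln\frac1{1-s\phi(z_i)}+\ln\frac1\delta.$$

**Proof:** Fix an admissible $\bar s>0$ and put $W_i=(1-\bar s\phi(z_i))/(1-\bar s\,\mathbf E\phi)$. For $s\le\bar s$, the ratio $(1-s\phi(z_i))/(1-s\,\mathbf E\phi)$ equals $1-\lambda+\lambda W_i$ for some $\lambda\in[0,1]$ independent of $i$. Lemma 1 and the inequality $-\ln(1-t)\ge t$ give the claim for all $s\le\bar s$. Now let $\bar s$ increase through the admissible range. The failure events increase, and each has probability at most $\delta$. $\square$

## 3 Main Theorem

A *weighting* $w$ gives each leaf $l$ a weight $a_l\in(0,1)$ for its mistakes and a weight $r_l\in[0,\infty]$ for its correct examples. It determines

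$$t_v=\min\{a_l+r_{l'}:(l,l')\text{ opposed at }v\},\qquad t_0=\min_la_l,\qquad\theta=\max_la_l.$$

An empty minimum is $\infty$, and $1/\infty=0$.

**Theorem 3**
$$\forall^\delta S\ \ \forall T\in T(\mathcal H)\qquad\epsilon(T)\le\hat\epsilon(T)+\frac Fm,$$
*where $F=\inf_wf(T,S,w,\delta)$ and*
$$f(T,S,w,\delta)=\Big(1+\frac3N\Big)\Big(\frac{\beta_0}{t_0}+\sum_v\frac{\beta_v}{t_v}\Big)+\frac1{2(1-\theta)}\sum_l\big(e_la_l+c_l\min(r_l,2)\big).$$
*Moreover, for every tree and sample,*
$$F\le\sqrt2\Big(1+\frac2N\Big)M+(N+12)\beta.\tag{3}$$

We postpone the proof and make three observations.

First, $F$ is at most a constant times the right side of (1), for every $R$. For $u\in L(R)$ let $E_u$ be the number of mistakes reaching $u$. Let $Q_u$ be the sum of $\beta_v$ over the internal nodes of $T_u$, and let $P_u$ be $\beta_0$ plus the sum of $\beta_v$ over the proper ancestors of $u$. Give all leaves of $T_u$ one of the following two pairs of weights:
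$$a=\min\big(\tfrac12,\sqrt{(P_u+Q_u)/E_u}\big),\ r=0,\qquad\text{or}\qquad a=\tfrac12,\ r=\infty.$$
Charge each node above the cut to the $u$ below it with the smallest $a$, and charge $\beta_0$ in the same way. Choosing the better pair for each $u$ gives

$$F\le\sum_{u\in L(R)}\min\Big\{5\sqrt{E_u(P_u+Q_u)}+8(P_u+Q_u),\ \ 8P_u+2n_u\Big\}.\tag{4}$$

Use the first entry when $Q_u\le n_u$ and the second otherwise. Each term is then $O(\sqrt{n_uQ_u}+\sqrt{n_uP_u}+P_u)$. The claim follows because $Q_u\le\kappa|T_u|$ and $P_u\le\kappa|A_u|+\ln(1/\delta)$.

Second, the square roots involve mistakes where those of (1) involve examples. Split each $x_v$, and also $x_0$, according to the $u$ that the mistakes reach. Subadditivity of the square root and the Cauchy–Schwarz inequality give
$$M\le\sum_{u\in L(R)}\sqrt{E_u(P_u+Q_u)}.$$
For large $N$ and long predicates, the leading charge for $T_u$ is thus at most about $\sqrt{2E_uQ_u}$, against $\sqrt{n_uQ_u/2}$ in (1). This is smaller when the local error rate is below $1/4$. The constants are not better in all cases, and (1) can be numerically smaller, for instance on small trees with short predicates.

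Third, the improvement goes well beyond (4). Let $k\ge2$ be a power of two, let all predicates have length $b\ge\ln(1/\delta)$, and take $N=1$. Start with a complete tree with $k$ leaves and split each leaf into a heavy and a light leaf with opposite labels. A heavy leaf has $4kb$ examples, of which $kb$ are mistakes. A light leaf has $b$ examples. Label the heavy leaves 0 in the left half of the tree and 1 in the right half. Then $m=\Theta(k^2b)$ and $\beta=O(kb)$.

Every matched pair that parts below the root contains an example from a light leaf, so there are at most $kb$ such pairs. Hence $M\le O(\sqrt{bm})+\sqrt{\beta kb}=O(kb)$, and
$$F/m=O(1/k).$$
In contrast, if $T_u$ contains $j\ge1$ heavy leaves, then $n_u\ge E_u\ge jkb$ and $|T_u|+|A_u|\ge jb$. So for every $R$ the penalties given by (1) and (4) are $\Omega(1/\sqrt k)$. Even $\frac1m\sum_l\sqrt{b\,e_l}$, which charges each leaf for a single predicate and only on its mistakes, is that large. With $b=\Theta(\ln m)$, the penalty falls from $m^{-1/4}$ to $m^{-1/2}$, up to logarithmic factors.

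## 4 Proof of Main Theorem

Fix a tree and a weighting. We may assume that all $r_l$ are finite, since the general case follows by a limit. We reveal the predicates gradually, revealing $B_v$ at about time $t_v$, and at each time we guess whether a given example is a mistake. The weights limit how long the guess can be wrong.

For $j\ge0$ define
$$s_j=t_0\Big(1+\frac1N\Big)^j,\qquad\Delta_j=s_{j+1}-s_j=\frac{s_j}N,\qquad\omega_j=\frac1{s_j}-\frac1{s_{j+1}},$$
and let $U_j$ be the set of internal nodes with $t_v\le s_j+3\Delta_j$.

Consider any $z=\langle x,y\rangle$, in the sample or not. A leaf is *$j$-compatible* with $x$ if every node of $U_j$ on its path directs $x$ toward it. Let $\mu_j(z)$ be the least $a_l$ over the $j$-compatible leaves whose label is not $y$. It is nondecreasing in $j$. Put
$$\alpha_j(z)=\min(\lfloor\mu_j(z)/\Delta_j\rfloor,\ N+1).$$
Starting with $p_0=s_0$ and $q_0=0$, define the guesses $g_j$ and the numbers $K_j$ as follows.

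- If $p_j+\Delta_j\le\alpha_j\Delta_j$, set $g_j=0$, $K_j=-q_j$, $p_{j+1}=p_j+\Delta_j$ and $q_{j+1}=q_j$.
- Otherwise set $g_j=1$, $K_j=p_j$, $p_{j+1}=p_j$ and $q_{j+1}=q_j+\Delta_j$.

Thus $p_j$ and $q_j$ are the times spent guessing "correct" and "mistake", and $p_j+q_j=s_j$. When $p+q=s$ we have $q/s=1-p/s$ and $pq/s=p-p^2/s=q-q^2/s$. Since one of $p,q$ is unchanged at each step, the following sums telescope.

$$\sum_{j<J}\omega_jK_j=\frac{q_J}{s_J},\qquad\sum_{j<J}\omega_jK_j^2=\frac{p_Jq_J}{s_J}.\tag{5}$$

The second identity is a form of the fact that the identity minus Hardy's averaging operator is an isometry of $L^2(0,\infty)$ [BHS65]. It is what keeps the leading constant small.

**Lemma 4** *The functions $K_j$ are uniformly bounded, $K_j\le\theta$, and $\sum_j\omega_jK_j(z)$ is the indicator of $T(x)\ne y$. If $x$ reaches the leaf $l$, then*
$$\sum_j\omega_j\ln\frac1{1-K_j(z)}\le\begin{cases}1+\dfrac{a_l}{2(1-\theta)}&\text{if }T(x)\ne y,\\[2ex]\dfrac{\min(r_l,2)}{2(1-\theta)}&\text{if }T(x)=y.\end{cases}$$

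**Proof:** We have $p_j\le\mu_j$ for all $j$, since $p_0=t_0$ and any increase leaves $p_{j+1}\le\alpha_j\Delta_j\le\mu_j$. Suppose $g_j=1$. As $p_j+\Delta_j\le(N+1)\Delta_j$, we must have $\alpha_j\le N$. So $\mu_j$ is finite, and
$$\mu_j-2\Delta_j<p_j\le\mu_j\le\theta.\tag{6}$$
Hence $K_j\le\theta$ always. For $K\le\theta$ we will use the elementary inequality
$$\ln\frac1{1-K}\le K+\frac{K^2}{2(1-\theta)}.\tag{7}$$

Suppose $z$ is a mistake. The leaf $l$ is always compatible, so $p_j\le\mu_j\le a_l$ for all $j$. By (5), $\sum\omega_jK_j=1$ and $\sum\omega_jK_j^2\le a_l$, and (7) gives the bound. Also $g_j=0$ forces $\Delta_j<1$, so $K_j\ge-N$ for all $j$.

Suppose $z$ is correct and $g_j=1$. Let $l^*$ attain $\mu_j$. The pair $(l^*,l)$ is opposed at some node $v$. This node is not in $U_j$, because it directs $x$ away from the compatible leaf $l^*$. Therefore $\mu_j+r_l\ge t_v>s_j+3\Delta_j$, and (6) gives
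$$q_{j+1}=s_j+\Delta_j-p_j<s_j+3\Delta_j-\mu_j<r_l.$$
So $q_j\le r_l$ and $K_j\ge-r_l$ for all $j$. By (5), $\sum\omega_jK_j=0$ and $\sum\omega_jK_j^2\le r_l$. This gives the bound with $r_l$ in the numerator.

It remains to obtain the numerator 2. If no guess is 1, all $K_j$ vanish. Otherwise there is a last $J$ with $g_J=1$, since $q_j$ is bounded. The terms after $J$ are nonpositive. By (5), (7) and $p_{J+1}=p_J\le\theta$, the other terms sum to at most
$$1+\frac\theta{2(1-\theta)}\le\frac2{2(1-\theta)}.\qquad\square$$

We next show that $K_j$ can be described without paying for the unrevealed nodes or for their positions.

**Lemma 5** *There is a prefix-free code for functions, depending only on $\mathcal H$, its code and $N$, with the following property. For every tree and weighting, each $K_j/s_j$ has a code string of some length $L_j$, and*
$$\sum_j\omega_j\Big(L_j\ln2+\ln\frac1\delta\Big)\le\Big(1+\frac3N\Big)\Big(\frac{\beta_0}{t_0}+\sum_v\frac{\beta_v}{t_v}\Big).$$

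**Proof:** Dividing the recursion by $s_0$ shows that $K_j/s_j$ is determined by the list of functions $\alpha_0,\dots,\alpha_j$. We encode this list.

First we describe $U_j$. One bit says whether it is empty. Attach each node of $U_j$ to its nearest proper ancestor in $U_j$, if there is one, remembering the side. List the nodes in preorder. For each node give its predicate and three bits. These say whether something is attached on its left, whether something is attached on its right, and whether a later node has the same point of attachment. This determines which nodes of $U_j$ lie below which, and on which side.

For $i\le j$, group the leaves by the last node of $U_i$ on their path and the direction taken there. Leaves whose paths avoid $U_i$ form one more group. There are $2|U_i|+1$ groups, some possibly empty. Whether a leaf is $i$-compatible with $x$ depends only on its group, and can be decided from the predicates and arrangement of $U_i$.

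For each group and each $y$, record $\min(\lfloor a/\Delta_i\rfloor,N+1)$, where $a$ is the least $a_l$ among leaves of the group with label other than $y$. Then $\alpha_i(z)$ is the least entry for $y$ over the compatible groups.

For $i=j,j-1,\dots,0$ we write this table, one bit for each node of $U_i$ saying whether it is in $U_{i-1}$ (with $U_{-1}=\emptyset$), and one bit saying whether $i=0$. The whole string is self-delimiting, and its length is
$$L_j=1+\sum_{v\in U_j}(|B_v|+3)+\sum_{i\le j}\big((4d+1)|U_i|+2d+1\big).$$
Now $\sum_{j\ge i}\omega_j=1/s_i$ and $\sum_{j\ge i}1/s_j=(N+1)/s_i$. If $j(v)$ is the first index with $v\in U_{j(v)}$, it follows that
$$\sum_j\omega_jL_j\le\frac\kappa{t_0}+\sum_{v:\,t_v<\infty}\frac{|B_v|+\kappa}{s_{j(v)}}.$$
Finally, $t_v\le(1+3/N)s_{j(v)}$ and $\sum_j\omega_j=1/t_0$. $\square$

The last lemma connects weightings with matchings.

**Lemma 6** *Inequality (3) holds.*

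**Proof:** In this proof, sums over $v$ include the index 0. A *fractional matching* consists of numbers $x_{ll'}\ge0$ for the opposed pairs and $o_l\ge0$ for the leaves, with
$$o_l+\sum_{l'}x_{ll'}\le e_l,\qquad\sum_lx_{ll'}\le c_{l'}.$$
Let $x_v$ be the total over the pairs opposed at $v$, and let $x_0=\sum_lo_l$. Let $M^*$ be the maximum of $\sum_v\sqrt{\beta_vx_v}$ over fractional matchings.

We claim that $M^*\le M+\beta$. The pairs opposed at $v$ fall into four blocks, according to the label and side of $l$. Each block is a product of two sets of leaves. A fractional matching is therefore a flow from leaves with supplies $e_l$, through the blocks, to leaves with capacities $c_{l'}$. Give each block a capacity equal to the integer part of its flow. These capacities can all be saturated, so an integral flow saturates them. This flow gives a matching with at least $x_v-4$ pairs at each node and at least $x_0$ unmatched mistakes. The loss at $v$ is at most $2\sqrt{\beta_v}\le\beta_v$, proving the claim.

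Now take any numbers $\tau_v\in(0,\frac1{N+1}]$. By linear programming duality, $\max_x\sum_v\tau_vx_v$ is the minimum of $\sum_l(e_la_l+c_lr_l)$ subject to
$$a_l\ge\tau_0,\qquad r_l\ge0,\qquad a_l+r_{l'}\ge\tau_v\ \text{ for }(l,l')\text{ opposed at }v.$$
Truncating each $a_l$ at $\frac1{N+1}$ preserves these constraints. We obtain a weighting with $t_v\ge\tau_v$ and $1/(1-\theta)\le1+1/N$. Hence
$$F\le\inf_\tau\max_x\sum_v\Big[\Big(1+\frac3N\Big)\frac{\beta_v}{\tau_v}+\Big(1+\frac1N\Big)\frac{\tau_vx_v}2\Big].$$
The expression is continuous, convex in $\tau$, and affine in $x$, which ranges over a compact convex set. The minimax theorem [Sio58] lets us exchange the infimum and the maximum.

For $P,Q\ge0$, the infimum of $P/\tau+Q\tau$ over $(0,\frac1{N+1}]$ is at most $2\sqrt{PQ}+(N+1)P$. Since $(1+3/N)(1+1/N)\le(1+2/N)^2$, we get
$$F\le\sqrt2(1+2/N)M^*+(N+7)\beta.$$
The claim and $3\sqrt2<5$ give (3). $\square$

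**Proof of Theorem 3:** Apply Lemma 2 to the function named by each string of the code in Lemma 5, with failure probability $\delta2^{-L}$ for a string of length $L$. By the Kraft inequality, all the conclusions hold together with probability at least $1-\delta$.

On this event take any tree and weighting. Since $K_j\le\theta<1$, the scale $s_j$ is admissible for $K_j/s_j$, and so
$$m\,\mathbf E[K_j]\le\sum_i\ln\frac1{1-K_j(z_i)}+L_j\ln2+\ln\frac1\delta.$$
Multiply by $\omega_j$ and sum over $j$. By Lemma 4 and bounded convergence, the left side becomes $m\epsilon(T)$. By Lemmas 4 and 5, the right side is at most $E+f(T,S,w,\delta)$. Taking the infimum over $w$ proves the bound, and Lemma 6 proves (3). $\square$

## 5 Optimality of the bound

The *profile* of a tree and a sample consists of the shape of the tree, its leaf labels, the lengths $|B_v|$, and the counts $e_l$ and $c_l$. Fix $m$ and $\delta$. A function $h$ of the profile is *valid* if, for every instance space, coded class $\mathcal H$ and distribution $D$,
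$$\forall^\delta S\ \ \forall T\in T(\mathcal H)\qquad\epsilon(T)\le\hat\epsilon(T)+h.$$
Both (1) and $F$ depend only on the profile. We assume no monotonicity or continuity of $h$, so it may be designed to do well on a single profile.

**Theorem 7** *For each $N$ there is a constant $C$ with the following property. Let $m\ge2$ and $\delta\le m^{-C}$, and let $h$ be valid. Consider any profile that has at most $m$ leaves, uses both labels, and has $E\le m/2$ and all $|B_v|\ge C\ln m$. On this profile,*
$$mh\ge\frac{\min(F,m)}{300}\qquad\text{and}\qquad mh\ge\Big(1-\frac1N\Big)M-2\beta.$$

In particular, when $N\ge2$ and $\beta=o(M)$, the penalty of Theorem 3 is within a factor $\sqrt2\,\frac{N+2}{N-1}+o(1)$ of every valid penalty.

Some condition on $\delta$ is necessary. Under every $D$, a sample has exactly $m/2$ examples of each class with probability $O(m^{-1/2})$. So for fixed $\delta$ and large $m$, a valid penalty can be zero on all such profiles.

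The proof lets each predicate over-fit its own part of the sample. View the profile as a list of $m$ *slots*, each with a leaf and a class. A *type* consists of a node $v$, a class $y$, and a marked side of $v$. The marked side must contain a leaf labeled $1-y$, and the other side a leaf labeled $y$. A *pool* of this type is a set of slots of class $y$, each of which is a mistake on the marked side or a correct slot on the other side.

Choose disjoint pools, one of each type and possibly empty, and call the remaining slots pool 0. Let pool $i$ have $n_i$ slots, of which $E_i$ are mistakes. Given $q_i\in[0,1]$, define
$$\mathrm{gain}_i=n_iq_i-E_i,\qquad\mathrm{cost}_i=n_i\,\mathrm{kl}(E_i/n_i\,\|\,q_i),$$
where $\mathrm{kl}$ is binary relative entropy. Both are zero for an empty pool.

**Lemma 8** *There is a universal constant $C_0$ with the following property. Let $m\ge2$, and let the profile have at most $m$ leaves and use both labels. Suppose the costs of the pools at each node $v$ sum to at most $|B_v|\ln2-C_0\ln m$, and $\mathrm{cost}_0\le\ln(1/\delta)-C_0\ln m$. Then every valid $h$ satisfies*
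$$mh\ge\sum_i\mathrm{gain}_i-6.$$
*If pool 0 contains all slots, then $mh\ge\mathrm{gain}_0$.*

**Proof:** We use a standard fact [CT06, Theorem 11.1.4]. In $n$ draws from a distribution $P$ on $k$ symbols, any possible empirical distribution $\hat P$ occurs with probability at least
$$(n+1)^{-k}\exp(-n\,\mathrm{KL}(\hat P\|P)).\tag{8}$$
Within each pool we use the random codebook argument of rate-distortion theory.

*The distribution.* An instance consists of a tag and numbers $\zeta,\xi_1,\xi_2,\dots$ uniform on $(0,1]$, all independent. There are eight tags. Four are *lines*, given by a class and a marked side (left or right). The other four are given by a class and one of the words *bad* and *good*. The class of an example is the class in its tag.

A slot outside pool 0 is tagged with the class and marked side of its pool. A slot in pool 0 is tagged with its class, and is bad if it is a mistake and good otherwise. Each line has probability equal to its fraction of the slots. The bad tags have total probability $n_0q_0/m$, and the good tags have total probability $n_0(1-q_0)/m$. Each of these totals is divided between the classes in proportion to the corresponding slots, or arbitrarily if there are none.

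By (8), the sample has the same tag counts as the slots with probability at least $(m+1)^{-8}\exp(-\mathrm{cost}_0)$. We condition on this event.

*The predicates.* The *grid* is the set of multiples of $m^{-5}$ in $[0,1]$. A candidate predicate for node $v$ is specified by:

- for each line, two intervals $I_v\subseteq J_v$, open on the left and closed on the right, with grid endpoints ($I_v$ is empty if $v$ has no pool of this line);
- for each pool $i$ at $v$, an index $\iota_i\le\lceil m^6\exp(\mathrm{cost}_i)\rceil$;
- for each class and each of bad and good, a threshold on the grid.

Empty intervals keep their position. An instance from a line is treated as follows.

- If $\zeta\in I_v$, it goes to the marked side exactly when $\xi_{\iota_i}\le q_i$, where $i$ is the pool of this line at $v$.
- If $\zeta\in J_v\setminus I_v$, it goes to the marked side exactly when $\zeta$ is above $I_v$.
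- If $\zeta$ is below $J_v$, it is regarded as bad. If $\zeta$ is above $J_v$, it is regarded as good.

An instance that is bad or good, by this rule or by its tag, goes left exactly when $\zeta$ is at most the corresponding threshold.

For large $C_0$, there are at most $2^{|B_v|}/m$ candidates for $v$. By the converse of the Kraft inequality, one prefix-free code gives every candidate for every $v$ the length $|B_v|$. Candidates that coincide as functions can be made distinct on added instances of probability zero. This defines $\mathcal H$ independently of the sample.

*Choosing the intervals.* For each line that has slots, order the internal nodes recursively: first the subtree on the unmarked side, then the node, then the subtree on the marked side. Cut $(0,1]$ into consecutive intervals $I_v$ in this order, so that $I_v$ contains as many of the line's sample points as its pool has slots. If the line has $n$ points, the cut after $j$ points is placed at the $j$th smallest $\zeta$ for $0<j<n$, at 0 for $j=0$, and at 1 for $j=n$.

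Write $n^{(i)}$ for the number of slots in the line of pool $i$, and $\ell_i$ for the length of its interval. Put
$$Y=n_0q_0+\sum_{i\ne0}n^{(i)}\ell_iq_i.$$
The spacings of $n$ uniform points have mean $1/(n+1)$, so $\mathbf E\ell_i\ge n_i/(n^{(i)}+1)$. As there are four lines, $\mathbf EY\ge\sum_in_iq_i-4$. Since $0\le Y\le m$, we have $Y\ge\mathbf EY-1$ with probability at least $1/(m+1)$.

The probability that two sample values of $\zeta$ are within $m^{-5}$ of each other is at most $m^{-3}\le\frac1{2(m+1)}$. So with probability at least $\frac1{2(m+1)}$, no two are this close and $Y\ge\sum_in_iq_i-5$. In that case, round all cuts up to the grid. No count changes, and $Y$ changes by at most 1. Let $J_v$ be the union of the intervals of the nodes in the subtree at $v$.

*Choosing the indices.* By (8), each index sends exactly $E_i$ of the $n_i$ points in the interval of pool $i$ to the marked side with probability at least $(m+1)^{-2}\exp(-\mathrm{cost}_i)$. These events are independent for different indices. Hence every pool has such an index with probability at least $1-4m\exp(-m^6/(m+1)^2)>1/2$. Choose these indices.

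An instance of a line with $\zeta\in I_v$ is directed to $v$ by all ancestors of $v$. By the ordering of the intervals, it is bad at all later nodes if it leaves $v$ on the marked side, and good at all later nodes otherwise.

*Choosing the thresholds.* Working down from the root, we maintain two properties at each node $u$, for each class.

1. The number of sample points arriving as bad equals the number of mistake slots at or below $u$ that belong to pool 0 or to pools at proper ancestors of $u$. The same holds for good points and correct slots.
2. Almost surely, a bad instance arrives only if some leaf at or below $u$ misclassifies its class, and a good instance only if some such leaf classifies it correctly.

Both hold at the root, since the tag counts are right and both labels occur. At $u$, if one child has no suitable leaf, use the threshold 0 or 1 to send all the instances concerned to the other child. Otherwise choose a threshold that divides the sample points as the slots in property 1 are divided. Such a threshold exists because the values of $\zeta$ are separated. The pools at $u$ then supply each child with exactly the further bad and good points it requires. By the definition of a type, they also preserve property 2.

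At the leaves, the two properties show that the tree has exactly the given profile and that it errs exactly on the bad instances. Thus $m\epsilon(T)$ is the value of $Y$ after rounding, which is at least $\sum_in_iq_i-6$. It equals $mq_0$ if pool 0 contains all slots.

Such a tree exists with probability at least $\frac14(m+1)^{-9}\exp(-\mathrm{cost}_0)$, which exceeds $\delta$ for large $C_0$. Validity of $h$ gives the lemma. $\square$

**Proof of Theorem 7:** Put $\gamma=1-\frac1{2N}\ge\frac12$. Take $C$ so large that $\beta_0\ge48$ and the allowances in Lemma 8 are at least $\gamma\beta_v$ and $\gamma\beta_0$.

*The second inequality.* Take a matching that attains $M$, and form pools from its pairs according to their types. Pool 0 has $x_0$ mistakes and, since $E\le m/2$, at least as many correct slots. Give a nonempty pool $i$ at $v$ the budget $b_i=\gamma\beta_vE_i/x_v$, and put $b_0=\gamma\beta_0$. Choose $q_i$ so that the gain is
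$$G_i=E_i\sqrt{1-\exp(-b_i/E_i)},$$
or zero if $E_i=0$. For $E_i>0$, write $c=n_i-E_i\ge E_i$. The cost is
$$E_i\ln\frac{E_i}{E_i+G_i}+c\ln\frac c{c-G_i}.$$
This is nonincreasing in $c$ and equals $b_i$ at $c=E_i$, so the budgets are respected. From $1-\exp(-t)\ge t/(1+t)$ and $(1+t)^{-1/2}\ge1-\sqrt t$ we get $G_i\ge\sqrt{b_iE_i}-b_i$. Lemma 8 now gives $mh\ge\sqrt\gamma M-\beta-6$, which suffices.

*The first inequality.* Begin with all slots in pool 0, and choose the gain
$$G=\min\big\{m/4,\ \max\big(\sqrt{E\beta_0/8},\ \beta_0/8\big)\big\}.$$
Then $q_0\le3/4$. Since $\mathrm{kl}(p\|q)\le(p-q)^2/(q(1-q))$, the cost is at most $4G^2/(E+G)\le\beta_0/2$. So $mh\ge G$. If $G=m/4$ we are done. Otherwise
$$6\le mh,\qquad\beta_0\le8mh,\qquad\sqrt{E\beta_0}\le3mh.\tag{9}$$

We now construct a weighting and a family of pools together. Let $k_v=|B_v|+\kappa=\beta_v/\ln2$. The nodes claim slots in rounds, taking turns within a round, and no slot is claimed twice.

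- In round 0, node $v$ tries to claim $k_v$ correct slots at leaves $l'$ for which some $(l,l')$ is opposed at $v$.
- In round $j\ge1$, it tries to claim $4^jk_v$ pairs, each made of a mistake at $l$ and a correct slot at $l'$ with $(l,l')$ opposed at $v$.

A node that cannot meet its quota claims until nothing more is available and then retires. Let $j_v$ be the round in which $v$ retires. Let $\Gamma_v$ be the number of slots it claimed if $j_v=0$, and let $\Gamma_v=2^{j_v}k_v$ otherwise.

Put $\tau=\min(1/2,\sqrt{\beta_0/E})$. Let $a_l=\max(\tau,2^{-j})$, where $j\ge1$ is the first round at whose end $l$ has no unclaimed mistake. If there is no such round, let $a_l=\tau$. Similarly, consider the first round $j\ge0$ at whose end $l$ has no unclaimed correct slot. Let $r_l=\infty$ if $j=0$, let $r_l=2^{-j}$ if $j\ge1$, and let $r_l=0$ if there is no such round.

By the retirement rule, $t_v=\infty$ if $j_v=0$, and $t_v\ge2^{-j_v}$ otherwise. Hence $\beta_v/t_v\le\Gamma_v$.

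Next consider $\sum_l(e_la_l+c_l\min(r_l,2))$, and set aside $\tau$ for each mistake. Beyond this, an unclaimed slot contributes nothing. A slot claimed in round 0 contributes at most 2, and one claimed in round $j\ge1$ at most $2^{-j}$. So the slots claimed by $v$ in round $j$ contribute at most $2^{j+1}k_v$, and all its slots together contribute at most $4\Gamma_v$. Since $\theta\le1/2$ and $1+3/N\le4$,
$$F\le8\sum_v\Gamma_v+\frac{4\beta_0}\tau+\tau E\le8\sum_v\Gamma_v+8\beta_0+5\sqrt{E\beta_0}.\tag{10}$$

If $j_v\le1$, form the pools at $v$ from its slots of round 0, with $q_i=1/6$. Their total cost is at most $k_v\ln(6/5)$, and their total gain is at least $\Gamma_v/12$.

If $j_v\ge2$, form them from its $4^{j_v-1}k_v$ pairs of round $j_v-1$, with $q_i=\frac12+\frac162^{-j_v}$. The total gain is $\Gamma_v/12$. Since $\mathrm{kl}(\frac12\|\frac12+t)\le4t^2$ for $0\le t\le1/4$, the total cost is at most $k_v/18$.

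In both cases the cost is at most $\beta_v/2$. Give pool 0 zero gain and zero cost. Lemma 8 and (9) yield $\sum_v\Gamma_v\le12(mh+6)\le24mh$. Substituting in (10) gives $F\le(192+64+15)mh\le300mh$. $\square$

## 6 Computing the optimal bound

A useful feature of (1) is that it can be optimized from the leaves upward. The new bound keeps this feature, because a subtree affects the rest of the penalty through only a few numbers.

Fix $\eta\in(0,1]$. Let $\Lambda$ consist of $0$, $\infty$, and the integer powers of $1+\eta$ in $[\eta/(2m),2]$. We restrict the weights to $\Lambda$ and try each possible upper limit $\theta\in\Lambda\cap(0,1)$ on the $a_l$ in turn.

The *summary* of a weighted subtree lists the least $a_l$ and the least $r_l$ among its leaves of each label. The summary at $v$ is the coordinatewise minimum $\sigma'\wedge\sigma''$ of the summaries at its children $v'$ and $v''$. Also $t_v$ is a function $t(\sigma',\sigma'')$ of these summaries, being a minimum of four sums of their entries.

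For a leaf $l$, let $\mathtt{best}(l,\sigma)$ be its term in $f$ for the weights given by $\sigma$, or $\infty$ if $\sigma$ is not possible at $l$. For an internal node define
$$\mathtt{best}(v,\sigma)=\min_{\sigma'\wedge\sigma''=\sigma}\Big[\mathtt{best}(v',\sigma')+\mathtt{best}(v'',\sigma'')+\Big(1+\frac3N\Big)\frac{\beta_v}{t(\sigma',\sigma'')}\Big].$$
At the root, add $(1+3/N)\beta_0/t_0$, which is determined by the summary. Return the minimum over $\sigma$ and $\theta$, or $\infty$ if no $\theta$ is available.

**Theorem 9** *Given the leaf counts, the procedure uses $O(|\Lambda|^9)$ arithmetic operations per node, where $|\Lambda|=O(\eta^{-1}\ln(2m/\eta))$. Its value is at least $F$. If $F<m$, its value is at most $(1+\eta)^2F$.*

**Proof:** By induction, $\mathtt{best}(v,\sigma)$ is the least total of the terms of $f$ belonging to the subtree at $v$, over restricted weightings with summary $\sigma$. So the procedure minimizes $f$ over weightings with values in $\Lambda$. For each $\theta$, a node examines $|\Lambda|^8$ pairs of summaries.

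Now take any weighting with $f<m$. Then $\beta_0/t_0<m$, so every $a_l$ exceeds $1/m$. Replace each $r_l\ge2$ by $\infty$ and each $r_l<\eta/m$ by 0. Round all other weights down to powers of $1+\eta$. The sum over leaves in $f$ does not increase, nor does $\theta$. Each $t_v$, including $t_0$, falls by a factor of at most $(1+\eta)^2$. $\square$

To prune a tree, add $e_l$ to the value of each leaf, and allow each internal node to become a leaf with either label. The same recursion then minimizes $E+F$ over all prunings, within a factor $(1+\eta)^2$ whenever the minimum is below $m$.

## 7 Conclusions

The over-fitting of a decision tree is governed by how its mistakes can be matched with its correct examples across its nodes. The resulting bound implies the root fragment bound up to a constant, can be polynomially smaller, and can be computed bottom-up. Under the conditions of Theorem 7, it determines the best possible penalty on every profile up to a constant factor. That theorem concerns bounds valid for all coded classes, so it leaves room for bounds that use the geometry of a particular class. Closing the remaining factor $\sqrt2$ in the leading term is an open problem.
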